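# Binary Hypothesis Testing with Adaptively Polled Byzantine Sensors: The Exact Maximal Security

Claude

*Autonomous unpublished manuscript*

**Abstract**—A fusion center tests a binary hypothesis using $m$ sensors with i.i.d. measurements. An attacker controls a fixed, unknown set of at most $n$ sensors, where $1\le n<m/2$. If all sensors are read equally often, the best worst-case error exponent (the security) is known to be $(m-2n)C$, where $C$ is the Chernoff information. Attaining it can push the attack-free exponent (the efficiency) below its maximum $mC$. We keep the budget of $m$ readings per time step, but let the center choose which sensor to read next from the data so far, without knowing the horizon. Under a standard moment condition, we determine the maximal security exactly and give an algorithm that attains it. It always exceeds $(m-2n)C$. For fixed distributions it is $(m-n)C-O(n^2/m)$, so for $n\ll m$ each Byzantine sensor costs about one sensor instead of two. For a Gaussian shift and odd $m$ it has a closed form. A second strategy needs no knowledge of $n$ and has efficiency $mC$. Simultaneously for all $1\le j<m/2$, its exponent against $j$ compromised sensors exceeds $(m-2j)C$ and is within $O(j^2/m)$ of optimal. An example shows that some trade-off between security and efficiency can remain.

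**Index Terms**—Hypothesis testing, Byzantine attacks, Adaptive sampling, Security, Efficiency, Error exponents

## I. Introduction

*Background and Motivations:* Ren, Yan and Mo [1] characterized the efficiency and security that a detector can achieve when $n$ of $m$ sensors may be Byzantine. Two limits emerge from their work. First, the security is at most $(m-2n)C$, so each compromised sensor cancels a benign one. Second, for some distributions, maximal security is incompatible with the maximal efficiency $mC$.

Both limits are derived for a center that reads every sensor once per time step. Often, however, the scarce resource is a shared channel, and the center decides who transmits. Without an attacker this freedom is worthless, because the sensors are identical. With an attacker it may not be. In the hardest case of [1], $n$ sensors point firmly to one hypothesis and $n$ to the other, and the center keeps reading all of them. We ask how much of the two limits survives if the same readings can be allocated adaptively.

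*Our Work and its Contributions:* The center makes $m$ polls per time step and announces a decision after every step. One polling rule must serve all times. The contributions are as follows.

1. We determine the maximal security for all $1\le n<m/2$ and all distributions allowed in [1] (Theorems 1 and 2). It can be computed by scalar searches, and it is attained with $O(m\log m)$ operations per poll.
2. We give one strategy that has efficiency $mC$ and exceeds the security limit of [1] for every number $1\le j<m/2$ of compromised sensors (Theorem 3 and Section V). For fixed distributions, full efficiency costs at most $O(n^2/m)$ in security (Corollary 1).
3. For a Gaussian shift we obtain the maximal security in closed form when $m$ is odd. For every $m$, full efficiency then costs less than $2C$ (Theorem 4).

We do not determine the whole efficiency–security region. Section VI shows that it is not always a rectangle.

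*Related Literature:* Detection with Byzantine sensors was studied in [2], and the closest work to ours is [1]. The factor $m-2n$ persists when the center may choose its stopping time [3], and the same loss of $2n$ reporters appears in the networked model of [4]. Exponents with and without an adversary are compared in [5] for contamination of individual samples. None of these works lets the center choose whom to read.

Adaptive choice of experiments goes back to Chernoff [6]. At a fixed sample size it does not improve the exponents for two simple hypotheses [7], but it can for three or more [8]. For fixed-budget best-arm identification, the optimal exponent is characterized in [9] as a limit of multistage games, and an anytime version is studied in [10]. Contaminated bandits [11] corrupt a fraction of each arm's samples, whereas our attacker owns entire sensors. We know of no earlier exponent for adaptive polling against such an attacker.

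Our algorithm combines three known ideas: Blackwell's approachability [12], implemented by online gradient descent [13]; the use of an online learner to represent the alternative hypothesis, as in [14]; and likelihood-ratio martingales with predictable numerators, surveyed in [15]. Our converse replaces the flipping attack of [1] by one that drifts slowly between the hypotheses and catches the center when it changes its decision.

*Organization:* Section II states the problem and Section III collects the tools. Section IV contains the main results, Section V two extensions, and Section VI examples. Section VII concludes. The main proofs are in the appendices.

*Notations:* Calligraphic $\mathcal I,\mathcal J$ denote subsets of $\{1,\dots,m\}$, and $\mathbf 1_{\mathcal I}$ is an indicator vector. The all-ones vector is $\mathbf 1$, the $i$th unit vector is $e_i$, and $x^+=\max\{x,0\}$.

## II. Problem Formulation

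The unknown state is $\theta\in\{0,1\}$. Each time step consists of $m$ slots. In slot $t$ the center chooses a sensor $i_t$, using the past and possibly private randomness, and receives a report $y_t$. A benign sensor reports a fresh sample, independent of the past, from $\nu$ if $\theta=0$ and from $\mu$ if $\theta=1$. After slot $mk$ the center announces $\hat\theta_k$.

A strategy $f$ consists of the polling rule and all the decision rules. Round-robin polling gives the model of [1].

**Assumption 1.** The measures $\nu\ne\mu$ are mutually absolutely continuous. With $\lambda=\log(d\mu/d\nu)$, the integral $\int e^{r\lambda}d\nu$ is finite for all $r$ in a neighborhood of $[0,1]$.

This is the distributional assumption of [1]. We fix a real-valued version of $\lambda$ defined for every possible report.

### A. Attack Model

**Assumption 2.** The compromised set $\mathcal I$ is fixed over time and unknown to the center. The attacker knows $\theta,\nu,\mu,f$ and all past polls and reports. When a sensor in $\mathcal I$ is polled, the attacker chooses its report arbitrarily.

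We write $g$ for the attacker's rule and $\mathbb P^g_{\theta,\mathcal I}$ for the resulting law. The attacks in our converse proofs observe no data, so the results also hold for the less informed attacker of [1].

### B. Asymptotic Detection Performance

The exponent against at most $j$ compromised sensors is
$$\mathcal D_j(f)=\inf_g\ \liminf_{k\to\infty}\ -\frac1k\log\max_{\theta,\ |\mathcal I|\le j}\mathbb P^g_{\theta,\mathcal I}(\hat\theta_k\ne\theta).$$
It is nonincreasing in $j$. The efficiency is $\mathcal E(f)=\mathcal D_0(f)$ and the security is $\mathcal S(f)=\mathcal D_n(f)$. Throughout, Assumptions 1 and 2 hold and $1\le n<m/2$.

### C. Problems of Interest

What is $\mathcal S^*=\sup_f\mathcal S(f)$? How much of it can be kept when $\mathcal E(f)=mC$?

## III. Preliminary: Tilted Measures and Online Gradient Descent

For $r\in[0,1]$ let
$$c(r)=-\log\int e^{r\lambda}d\nu,\qquad d\mu_r=e^{c(r)+r\lambda}d\nu=e^{c(r)-(1-r)\lambda}d\mu .$$
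The function $c$ is smooth and strictly concave, with $c(0)=c(1)=0$. Its maximum is the Chernoff information $C=c(r^*)$. Moreover,
$$c'(0)=D(\nu\|\mu),\qquad -c'(1)=D(\mu\|\nu),\qquad -c''(r)=\operatorname{Var}_{\mu_r}\lambda .$$
Put $K=\max_r|c''(r)|$ and $D=\max\{D(\nu\|\mu),D(\mu\|\nu)\}$.

For $p,q\ge0$ define
$$\phi(p,q)=(p+q)\,c\!\left(\frac q{p+q}\right),\qquad \phi(0,0)=0 .$$
This function is continuous, concave and positively homogeneous, and it vanishes on the axes. With $r=q/(p+q)$, its partial derivatives are
$$\bar a(r)=c(r)-rc'(r)=D(\mu_r\|\nu),\qquad \bar b(r)=c(r)+(1-r)c'(r)=D(\mu_r\|\mu).$$
So $\phi$ is strictly increasing in each variable on the open quadrant. For the same $r$ and **every** real $\ell$,
$$p\,[c(r)+r\ell]+q\,[c(r)-(1-r)\ell]=\phi(p,q). \tag{1}$$

We use the following regret bound, which is contained in the proof of [13, Theorem 1]. Let $\mathcal W$ be compact and convex with diameter $R$. Let $w_1\in\mathcal W$, and let $w_{t+1}$ be the Euclidean projection of $w_t-\Delta_t/\sqrt t$ onto $\mathcal W$, where the vectors $\Delta_t$ are arbitrary. Then, for all $w\in\mathcal W$,
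$$\sum_{t\le T}\langle w_t-w,\Delta_t\rangle\le\frac{R^2\sqrt T}2+\sum_{t\le T}\frac{\|\Delta_t\|^2}{2\sqrt t}. \tag{2}$$

## IV. Main Results

### A. Technical Preliminaries

Let
$$\mathcal U=\Big\{u\in[0,1]^m:\sum_iu_i\le n\Big\}=\operatorname{conv}\{\mathbf 1_{\mathcal I}:|\mathcal I|\le n\}.$$
For $s\in[0,1]$ define
$$\Phi(s)=\min_{u,v\in\mathcal U}\ \max_{1\le i\le m}\ \phi\big((1-s)(1-u_i),\ s(1-v_i)\big). \tag{3}$$
One may read $u_i$ and $v_i$ as the suspicion placed on sensor $i$ under $\theta=0$ and $\theta=1$. The inner maximum selects the sensor most worth polling. The function $\Phi$ is continuous. It is positive on $(0,1)$, because some $i$ has $u_i+v_i\le2n/m<1$.

For $0\le\delta<1$, let $C_\delta$ be the height of the horizontal chord of $c$ of length $\delta$:
$$C_\delta=\max_{0\le r\le1-\delta}\min\{c(r),c(r+\delta)\}=c(r_\delta)=c(r_\delta+\delta).$$
Thus $C_0=C$ and $r_0=r^*$. For $0<\delta<1$,
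$$C_\delta>(1-\delta)C,\qquad C_\delta\ge C-K\delta^2/8. \tag{4}$$
For the first inequality, take $r=(1-\delta)r^*$ and use strict concavity. For the second, note that $r^*\in[r_\delta,r_\delta+\delta]$ and that $c$ exceeds its chord there by at most $K\delta^2/8$.

A *target* is a vector $\mathbf z=(z_0,\dots,z_n)$ of positive exponents per slot. For $|\mathcal I|,|\mathcal J|\le n$, it defines the vectors
$$\xi_{\mathcal I}=\frac{(\mathbf 1_{\mathcal I^c},\,0)}{z_{|\mathcal I|}},\qquad \zeta_{\mathcal J}=\frac{(0,\,\mathbf 1_{\mathcal J^c})}{z_{|\mathcal J|}}$$
in $\mathbb R^{2m}$. For $w=(p,q)\in\mathbb R_+^{2m}$ and $x\in\mathbb R^{2m}$, put
$$H(w)=\max_i\phi(p_i,q_i),\qquad X(x)=\min_{|\mathcal I|\le n}\langle\xi_{\mathcal I},x\rangle,\qquad Y(x)=\min_{|\mathcal J|\le n}\langle\zeta_{\mathcal J},x\rangle .$$

### B. Fundamental Limits

The following theorem is proved in Appendix B.

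**Theorem 1.** *Every strategy $f$ satisfies:*

1. $\mathcal E(f)\le mC$;
2. $\mathcal S(f)\le m\max_s\Phi(s)\le(m-n)C$;
3. *if $m$ is even and $\mathcal E(f)=mC$, then $\mathcal S(f)\le(m-2n)(D-C)$.*

**Remark 1.** The minimization in (3) has an explicit solution (Lemma 1 in Appendix A). Hence $\max_s\Phi(s)$ can be found by a search over $s$ and a bisection on its value.

### C. Achievability

**Definition 1.** A polytope $\mathcal W\subset\mathbb R_+^{2m}$ is *admissible* for $\mathbf z$ if it meets every segment $[\xi_{\mathcal I},\zeta_{\mathcal J}]$ and $H\ge1$ on $\mathcal W$.

The algorithm below keeps a vector $x=(A,B)\in\mathbb R^{2m}$. Here $A_i$ is sensor $i$'s evidence against $\theta=0$, and $B_i$ is its evidence against $\theta=1$.

> **Algorithm 1: strategy $f_{\mathcal W}$.** Start with $x(0)=0$ and any $w_1\in\mathcal W$. In slot $t$, write $w_t=(p,q)$.
>
> 1. Poll a sensor $i=i_t$ that maximizes $\phi(p_i,q_i)$, and set $r=q_i/(p_i+q_i)$.
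> 2. Let $\ell_t$ be $\lambda(y_t)$ clipped to $[-t^{1/8},t^{1/8}]$. Set $a_t=c(r)+r\ell_t$ and $b_t=c(r)-(1-r)\ell_t$.
> 3. Set $\Delta_t=(a_te_i,\,b_te_i)$ and $x(t)=x(t-1)+\Delta_t$.
> 4. Let $w_{t+1}$ be the projection of $w_t-\Delta_t/\sqrt t$ onto $\mathcal W$.
> 5. If $t=mk$, announce $\hat\theta_k=1$ when $X(x(t))\ge Y(x(t))$, and $\hat\theta_k=0$ otherwise.

The next two theorems are proved in Appendix C.

**Theorem 2.** *Let $s$ maximize $\Phi$, let $z_0=\dots=z_n=\Phi(s)$, and let*
$$\mathcal W^*=\big\{\big((1-s)(\mathbf 1-u),\ s(\mathbf 1-v)\big)/\Phi(s):u,v\in\mathcal U\big\}.$$
*Then $f_{\mathcal W^*}$ has maximal security, and*
$$\mathcal S^*=m\max_{0\le s\le1}\Phi(s).$$

A different polytope gives full efficiency. For $0\le j\le n$ put
$$\delta_j=\frac j{m-j},\qquad z_j=\Big(1-\frac jm\Big)C_{\delta_j},\qquad s_j=\Big(1-\frac jm\Big)r_{\delta_j}+\frac jm\in(0,1).$$
For $|\mathcal I|=j$ and $|\mathcal J|=l$, let $w_{\mathcal I,\mathcal J}=\pi\xi_{\mathcal I}+(1-\pi)\zeta_{\mathcal J}$, where $\pi\in(0,1)$ solves
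$$\pi\,\frac{s_j}{z_j}=(1-\pi)\,\frac{1-s_l}{z_l}. \tag{5}$$
Let $\mathcal W^\circ$ be the convex hull of these points.

**Theorem 3.** *The strategy $f_{\mathcal W^\circ}$ has efficiency $mC$, and*
$$\mathcal D_j(f_{\mathcal W^\circ})\ge(m-j)\,C_{j/(m-j)}\qquad\text{for all }0\le j\le n.$$

Combining Theorems 1 and 3 with (4) gives the following.

**Corollary 1.** *We have*
$$(m-2n)C<\mathcal S(f_{\mathcal W^\circ})\le\mathcal S^*\le(m-n)C,\qquad \mathcal S(f_{\mathcal W^\circ})\ge(m-n)C-\frac{Kn^2}{8(m-n)}.$$

Thus a single adaptive strategy matches the best efficiency of [1] and beats the best security of [1], for every pair of distributions.

**Remark 2.** Projection onto $\mathcal W^*$ consists of two projections onto $\mathcal U$. These, and the evaluation of $X$ and $Y$, can be done by sorting in $O(m\log m)$ operations. The set $\mathcal W^\circ$ is the convex hull of $(n+1)^2$ products of two hypersimplices, so projection onto it is a convex quadratic program with $O(mn^2)$ variables.

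**Remark 3.** The gain comes from feedback. If the schedule is fixed in advance, even an unequal one, the flipping attack of [1] on the $2n$ most polled sensors still limits the security to $(m-2n)C$.

### D. Special Case: Gaussian Measurements

Let $\nu$ and $\mu$ be Gaussian with equal variances. Then $c(r)=4Cr(1-r)$ and $C_\delta=(1-\delta^2)C$. The following theorem is proved in Appendix D.

**Theorem 4.** *In the Gaussian case, $\mathcal S(f_{\mathcal W^\circ})\ge\frac{m(m-2n)}{m-n}C$, and*
$$\mathcal S^*\le\frac{mC}2\Big(m-n+2-\sqrt{(m-n)^2+4n}\Big),$$
*with equality when $m$ is odd. For every $m$,*
$$\mathcal S^*-\mathcal S(f_{\mathcal W^\circ})\le\frac{mn^2}{(m-n)^3}\,C<2C .$$

In particular, if $m\to\infty$ and $n/m\to\alpha<1/2$, then $\mathcal S^*/m\to\frac{1-2\alpha}{1-\alpha}C$. This limit is reached at full efficiency. Round robin gives only $(1-2\alpha)C$.

## V. Extensions

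### A. Unknown Number of Compromised Sensors

Build $\mathcal W^\circ$ with $n=\lceil m/2\rceil-1$. The resulting strategy depends only on $m,\nu,\mu$. By Theorem 3 and (4), for every $1\le j<m/2$ its exponent exceeds $(m-2j)C$. By Theorem 1, this exponent is within $Kj^2/(8(m-j))$ of that of the best strategy designed for that $j$. In the Gaussian case the difference is less than $2C$.

### B. Known Horizon

The proof of the exact converse uses the requirement that one polling rule serve all $k$. The simpler upper bound does not need it.

**Theorem 5.** *If the polling rule may depend on the decision time $k$, the security is still at most $(m-n)C$. Hence the bounds of Corollary 1 also hold in that setting.*

The proof is at the end of Appendix B.

## VI. Numerical Examples

### A. Comparison with Round Robin

Take the example of [1]: $m=9$, with Bernoulli measurements of parameters $0.02$ and $0.6$, so that $C\approx0.3197$. The table evaluates the formulas above to two decimals.

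| Compromised sensors $j$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Round-robin upper bound $(m-2j)C$ | 2.88 | 2.24 | 1.60 | 0.96 | 0.32 |
| One adaptive strategy (Theorem 3) | 2.88 | 2.51 | 2.02 | 1.38 | 0.52 |
| Adaptive upper bound $(m-j)C$ | 2.88 | 2.56 | 2.24 | 1.92 | 1.60 |

For $n=2$, the optimal detector of [1] has security $1.43$ at efficiency $2.88$. Adaptive polling guarantees $2.02$ at the same efficiency.

For Gaussian measurements with $m=2n+1$, round robin gives security $C$. Theorem 4 gives $\mathcal S^*=3(2-\sqrt2)C$ for $n=1$, and $\mathcal S^*\to4C$ as $n\to\infty$.

### B. A Trade-off That Remains

Let $m=4$ and $n=1$, and let each measurement equal $\theta$ with probability $1-\varepsilon$ and $1-\theta$ otherwise. By symmetry and concavity, $\phi(p,q)\ge2C\min\{p,q\}$.

For $u,v\in\mathcal U$, at most two of the $u_i$ exceed $1/3$, and at most one of the $v_i$ exceeds $1/2$. So some sensor has $u_i\le1/3$ and $v_i\le1/2$. Taking $s=4/7$ in (3) gives $\mathcal S^*\ge16C/7$.

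On the other hand, $D/C\to2$ as $\varepsilon\to0$. By Theorem 1, the security at full efficiency is then at most $2(D-C)=(2+o(1))C$. For small $\varepsilon$, the two maxima are therefore incompatible.

## VII. Conclusion and Future Work

When the center may choose whom to poll, the maximal security is $m\max_s\Phi(s)$. For $n\ll m$ this roughly halves the damage done by each Byzantine sensor, and full efficiency costs only $O(n^2/m)$. Two questions remain open: an explicit description of the remaining trade-off, and the exact security when the horizon is known.

## Appendix A: Solution of the Minimization in (3)

Fix $z>0$ and write $\psi_s(u,v)=\phi((1-s)(1-u),s(1-v))$ for scalars $u,v\in[0,1]$. Define
$$G_s(u)=\min\{v\in[0,1]:\psi_s(u,v)\le z\},\qquad U_s=\min\{u\in[0,1]:\psi_s(u,0)\le z\},$$
$$\hat u_i=\min\{U_s,\ (n-(i-1)U_s)^+\},\qquad \hat v_i=G_s(\hat u_i).$$

**Lemma 1.**

1. *The vectors $\hat u,\hat v$ are continuous in $s$. Also $\hat u\in\mathcal U$, and $(1-s)(1-\hat u_i)+s(1-\hat v_i)>0$ for all $i$.*
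2. *$\Phi(s)\le z$ if and only if $\sum_i\hat v_i\le n$.*
3. *If $\Phi(s)<z$, then $\sum_i\hat v_i<n$.*

*Proof.* The function $\psi_s$ vanishes when $u=1$ or $v=1$, and it is strictly decreasing in each variable where it is positive. So $G_s(u)$ is the unique $v\in[0,1]$ with
$$\psi_s(u,v)\le z,\qquad v\,(z-\psi_s(u,v))=0 .$$
These conditions define a closed set, so $G_s(u)$ is continuous in $(s,u)$. The same argument applies to $U_s$.

We have $\sum_i\hat u_i=\min\{n,mU_s\}$, so $\hat u\in\mathcal U$. If $U_s=0$, then $\hat u=\hat v=0$. If $U_s>0$, then $\psi_s(\hat u_i,\hat v_i)=z>0$. This proves part 1.

We claim that $\hat u$ minimizes $\sum_iG_s(u_i)$ over $\mathcal U$. This is trivial if $U_s=0$. Otherwise, $G_s$ is nonincreasing and vanishes on $[U_s,1]$. On $[0,U_s]$ it is concave, being the upper boundary of the convex set $\{\psi_s\ge z\}$. We may therefore restrict the minimization to
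$$\Big\{u\in[0,U_s]^m:\sum_iu_i=\min\{n,mU_s\}\Big\}.$$
A concave function attains its minimum on this polytope at a vertex, and the vertices are the permutations of $\hat u$. The claim follows.

Now $\psi_s(u_i,v_i)\le z$ is equivalent to $v_i\ge G_s(u_i)$, which proves part 2. If $\psi_s(u_i,v_i)<z$ and $G_s(u_i)>0$, then $v_i>G_s(u_i)$. Since $n>0$, this proves part 3. ∎

## Appendix B: The Proofs of Theorems 1 and 5

**Lemma 2.** *Fix a target $\mathbf z$. Suppose $w(\tau)=(p(\tau),q(\tau))$, $0\le\tau\le1$, is a continuous path in the convex hull of the $\xi_{\mathcal I}$ and $\zeta_{\mathcal J}$ such that*
$$q(0)=0,\qquad p(1)=0,\qquad p_i(\tau)+q_i(\tau)>0,\qquad H(w(\tau))\le1$$
*for all $i$ and $\tau$. Then no strategy has $\mathcal D_j(f)>mz_j$ for all $0\le j\le n$.*

*Proof.* **Step 1: the attack.** Let $\rho_i(\tau)=q_i(\tau)/(p_i(\tau)+q_i(\tau))$. This function is continuous, with $\rho_i(0)=0$ and $\rho_i(1)=1$. Put
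$$\tau_t=\sin^2(\log\log(t+2)).$$
Under the attack $g$, a compromised sensor $i$ polled in slot $t$ reports a fresh sample from $\mu_{\rho_i(\tau_t)}$. Let $\mathbb Q$ be the law obtained when the center uses $f$ and *all* sensors report in this way.

With $r=\rho_{i_t}(\tau_t)$, set
$$a_t=c(r)+r\lambda(y_t),\qquad b_t=c(r)-(1-r)\lambda(y_t).$$
Let $A_i(t)$ and $B_i(t)$ be the sums of these quantities over the slots up to $t$ in which $i$ was polled, and let $N_i(t)$ count those slots. Write $x(t)=(A(t),B(t))$, $X_t=X(x(t))$ and $Y_t=Y(x(t))$.

Consider the $\sigma$-field generated by the center's randomness and the first $t$ reports. On it,
$$\log\frac{d\mathbb Q}{d\mathbb P^g_{0,\mathcal I}}=\sum_{i\notin\mathcal I}A_i(t),\qquad \log\frac{d\mathbb Q}{d\mathbb P^g_{1,\mathcal J}}=\sum_{i\notin\mathcal J}B_i(t). \tag{6}$$

**Step 2: the evidence under $\mathbb Q$.** The conditional means of $a_t$ and $b_t$ are $\bar a(r)$ and $\bar b(r)$, and their conditional variances are at most $K$. Also $|\tau_l-\tau_t|\to0$ as $t\to\infty$, uniformly over $t/\log t\le l\le t$. The martingale strong law and uniform continuity give, $\mathbb Q$-almost surely,
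$$A_i(t)=N_i(t)\,\bar a(\rho_i(\tau_t))+o(t),\qquad B_i(t)=N_i(t)\,\bar b(\rho_i(\tau_t))+o(t). \tag{7}$$

Since $p_i\bar a(\rho_i)+q_i\bar b(\rho_i)=\phi(p_i,q_i)\le1$, it follows that $\langle w(\tau_t),x(t)\rangle\le t+o(t)$. As $w(\tau_t)$ is a convex combination of the $\xi_{\mathcal I}$ and $\zeta_{\mathcal J}$,
$$\min\{X_t,Y_t\}\le t+o(t). \tag{8}$$

Equation (7) has two further consequences. First, $X_{t+m}-X_t=o(t)$. Second, since $\bar a(0)=\bar b(1)=0$, we have $X_{mk}=o(k)$ along any subsequence with $\tau_{mk}\to0$, and $Y_{mk}=o(k)$ along any subsequence with $\tau_{mk}\to1$. Both kinds of subsequence exist.

**Step 3: every late decision needs evidence.** Suppose that $\mathcal D_j(f)>(1+2\eta)mz_j$ for all $j$ and some $\eta>0$. By (6), for each $\mathcal I$ and all large $k$,
$$\mathbb Q\big(\hat\theta_k=1,\ \langle\xi_{\mathcal I},x(mk)\rangle\le(1+\eta)mk\big)\le e^{(1+\eta)z_{|\mathcal I|}mk}\,\mathbb P^g_{0,\mathcal I}(\hat\theta_k=1)\le e^{-\eta z_{|\mathcal I|}mk}.$$
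The same bound holds with the hypotheses exchanged. By the Borel–Cantelli lemma, $\mathbb Q$-almost surely, for all large $k$,
$$\hat\theta_k=1\ \Rightarrow\ X_{mk}>(1+\eta)mk,\qquad \hat\theta_k=0\ \Rightarrow\ Y_{mk}>(1+\eta)mk. \tag{9}$$

**Step 4: the change of decision.** By (9) and the last part of Step 2, each decision occurs infinitely often. So infinitely many $k$ have $\hat\theta_k=0$ and $\hat\theta_{k+1}=1$. For large such $k$,
$$Y_{mk}>(1+\eta)mk,\qquad X_{mk}=X_{m(k+1)}+o(k)\ge(1+\eta)mk-o(k).$$
This contradicts (8). ∎

*Proof of Theorem 1.*

**Part I.** Without an attack the reports are i.i.d., whichever sensors are polled. Chernoff's theorem [16] states that the optimal error exponent per i.i.d. sample is $C$. Hence $\mathcal E(f)\le mC$.

**Part II.** Let $z=\max_s\Phi(s)$ and $z_0=\dots=z_n=z$. By Lemma 1, the vectors $\hat u(s),\hat v(s)$ lie in $\mathcal U$ for every $s$, and
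$$w(s)=\big((1-s)(\mathbf 1-\hat u(s)),\ s(\mathbf 1-\hat v(s))\big)/z$$
satisfies the hypotheses of Lemma 2. So $\mathcal D_j(f)\le mz$ for some $j\le n$, and hence $\mathcal S(f)\le mz$. Taking $u=v=(n/m)\mathbf 1$ in (3) gives $\Phi(s)\le(1-n/m)c(s)$, so $mz\le(m-n)C$.

**Part III.** Concavity of $c$ gives $\phi(p,q)\le D\min\{p,q\}$. Take $0<z_0<C$, and put $z'=D-z_0$ and $z_1=\dots=z_n=(1-2n/m)z'$.

Let $\chi\in\mathbb R^m$ equal $1$ on the first half of the sensors and $m/(m-2n)$ on the second half. Let $\chi'$ be the same vector with the halves exchanged. Averaging $\xi_{\mathcal I}$ over the $n$-subsets of the first half gives $(\chi/z',0)$. Averaging $\zeta_{\mathcal J}$ over the $n$-subsets of the second half gives $(0,\chi'/z')$. Consider the polygonal path
$$(\chi/z',\,0)\ \to\ (\chi,\,\mathbf 1)/D\ \to\ (\mathbf 1,\,\chi')/D\ \to\ (0,\,\chi'/z').$$
Its second vertex is $\frac{z'}D(\chi/z',0)+\frac{z_0}D\zeta_\emptyset$, and its third is symmetric. So the path lies in the required convex hull.

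On the first segment all $q_i\le1/D$, and on the last all $p_i\le1/D$. On the middle segment, $p_i=1/D$ on the first half and $q_i=1/D$ on the second. Thus $H\le1$ throughout, and Lemma 2 applies. If $\mathcal E(f)=mC>mz_0$, it gives $\mathcal S(f)\le(m-2n)(D-z_0)$. Let $z_0\uparrow C$. ∎

*Proof of Theorem 5.* Use Step 1 of Lemma 2 with every $\rho_i$ equal to the constant $r^*$, so that $\bar a=\bar b=C$. For large $k$, Chebyshev's inequality shows that, with $\mathbb Q$-probability at least $1/2$, all $A_i(mk)$ and $B_i(mk)$ are within $k^{2/3}$ of $CN_i(mk)$.

The $n$ most polled sensors receive at least $nk$ polls. So for some $\theta$ and some $n$-set $\mathcal I$, the event
$$\Big\{\hat\theta_k\ne\theta,\ \ \log\frac{d\mathbb Q}{d\mathbb P^g_{\theta,\mathcal I}}\le(m-n)Ck+mk^{2/3}\Big\}$$
has $\mathbb Q$-probability at least $1/\big(4\binom mn\big)$. Its probability under $\mathbb P^g_{\theta,\mathcal I}$ is therefore at least $e^{-(m-n)Ck-o(k)}$. ∎

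## Appendix C: The Proofs of Theorems 2 and 3

**Lemma 3.** *If $\mathcal W$ is admissible for $\mathbf z$, then $\mathcal D_j(f_{\mathcal W})\ge mz_j$ for all $0\le j\le n$.*

*Proof.* By (1), whatever the report is, $\langle w_t,\Delta_t\rangle=H(w_t)\ge1$. Clipping gives $\|\Delta_t\|^2\le2(C+t^{1/8})^2$. By (2), there is a constant $K_0$ such that, on every sample path,
$$\langle w,x(T)\rangle\ge T-K_0T^{3/4}\qquad\text{for all }w\in\mathcal W\text{ and all }T.$$
Choose $\mathcal I$ and $\mathcal J$ attaining $X(x(T))$ and $Y(x(T))$, and take $w\in\mathcal W\cap[\xi_{\mathcal I},\zeta_{\mathcal J}]$. This gives
$$\max\{X(x(T)),\,Y(x(T))\}\ge T-K_0T^{3/4}. \tag{10}$$

Now let $\theta=0$, and fix any attack and any compromised set $\mathcal I$ of size $l\le n$. The sensor $i_t$ and the number $r$ are chosen before $y_t$ is drawn. Clipping increases $e^{r\lambda}$ only where $\lambda<-t^{1/8}$, and there the clipped value is at most $1$. So whenever $i_t\notin\mathcal I$,
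$$\mathbb E[e^{a_t}\mid\text{past}]\le1+e^C\,\nu(\lambda<-t^{1/8})=:1+\varepsilon_t,\qquad \varepsilon_t\to0 .$$
Polls of compromised sensors do not change $\sum_{i\notin\mathcal I}A_i$. Hence
$$\mathbb E\exp\sum_{i\notin\mathcal I}A_i(T)\le\prod_{t\le T}(1+\varepsilon_t)=e^{o(T)},$$
uniformly over attacks.

If $\hat\theta_k=1$ and $T=mk$, then (10) implies $\sum_{i\notin\mathcal I}A_i(T)\ge z_l(T-K_0T^{3/4})$. By Markov's inequality, the error probability is at most $e^{-z_lmk+o(k)}$. The case $\theta=1$ is the same, with $b_t$ and $\mu(\lambda>t^{1/8})$.

This proves the bound for compromised sets of size exactly $l$. An attack on a smaller set is also an attack on any $j$-set containing it, in which the extra sensors report honestly. So $\mathcal D_j(f_{\mathcal W})\ge mz_j$. ∎

*Proof of Theorem 2.* The polytope $\mathcal W^*$ contains every point $(1-s)\xi_{\mathcal I}+s\zeta_{\mathcal J}$. By (3) and homogeneity, $H\ge1$ on $\mathcal W^*$. Lemma 3 gives $\mathcal S(f_{\mathcal W^*})\ge m\Phi(s)$, and Theorem 1 gives the reverse inequality for every strategy. ∎

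*Proof of Theorem 3.* By Lemma 3 and Part I of Theorem 1, it suffices to show that $H\ge1$ on $\mathcal W^\circ$. Consider the convex set
$$\mathcal G=\big\{(P,Q,d):0\le d\le\min\{P,Q\},\ \ \phi(P-d,Q)\ge1,\ \ \phi(P,Q-d)\ge1\big\}.$$
The definitions of $s_j$ and $z_j$ give
$$\phi\Big(1-s_j,\ s_j-\frac jm\Big)=\Big(1-\frac jm\Big)c(r_{\delta_j})=z_j,$$
$$\phi\Big(1-s_j-\frac jm,\ s_j\Big)=\Big(1-\frac jm\Big)c(r_{\delta_j}+\delta_j)=z_j,$$
with all arguments nonnegative. Hence $\gamma_j:=(1-s_j,\ s_j,\ j/m)/z_j$ belongs to $\mathcal G$.

Call $w=(p,q)$ *covered* if there are $(P,Q,d)\in\mathcal G$ and $u,v\in\mathbb R_+^m$ with
$$p=P\mathbf 1-u,\qquad q=Q\mathbf 1-v,\qquad \frac1m\sum_i(u_i+v_i)=d .$$
The covered vectors form a convex set.

For $|\mathcal I|=j$ and $|\mathcal J|=l$, the point $w_{\mathcal I,\mathcal J}$ has this form with
$$(P,Q,d)=\Big(\frac\pi{z_j},\ \frac{1-\pi}{z_l},\ \frac{\pi j}{mz_j}+\frac{(1-\pi)l}{mz_l}\Big).$$
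By (5), this triple equals $\pi\gamma_j+(1-\pi)\gamma_l$, which lies in $\mathcal G$. So every point of $\mathcal W^\circ$ is covered.

A covered vector has a sensor $i$ with $u_i+v_i\le d$. Then $(p_i,q_i)$ dominates, coordinatewise, a point of the segment joining $(P-d,Q)$ and $(P,Q-d)$. Concavity and monotonicity of $\phi$ give $\phi(p_i,q_i)\ge1$. ∎

## Appendix D: The Proof of Theorem 4

The lower bound on $\mathcal S(f_{\mathcal W^\circ})$ is Theorem 3 with $C_\delta=(1-\delta^2)C$.

Let $\beta\in(0,1)$ be the positive root of $\beta^2+(m-n)\beta=n$. The claimed upper bound equals $mC(1-\beta)$. We apply Lemma 1 with $z=(1-\beta)C$ and $\phi(p,q)=4Cpq/(p+q)$.

Fix $s$, and put $\kappa=4s(1-s)/(1-\beta)$, so that $\kappa\le1/(1-\beta)$. If $\kappa\le1$, then $\Phi(s)\le c(s)\le z$. Suppose $\kappa>1$. The curve $\psi_s(u,v)=z$ is
$$(\kappa-1+s)u+(\kappa-s)v-\kappa uv=\kappa-1 .$$
Its intercepts are $U=U_s=\frac{\kappa-1}{\kappa-1+s}$ and $V=\frac{\kappa-1}{\kappa-s}$. They satisfy
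$$\frac nU+\frac nV=n\,\frac{2\kappa-1}{\kappa-1}\ge n\,\frac{1+\beta}\beta=m+\beta. \tag{11}$$

In the coordinates $u'=u/U$ and $v'=v/V$, both in $[0,1]$, the curve becomes
$$u'+v'=1+\gamma u'v',\qquad \gamma=\frac{\kappa-1}{\kappa-1+(1-\beta)/4}\le\frac{4\beta}{(1+\beta)^2}.$$
So $\sigma=u'+v'$ satisfies $\sigma\le1+\beta\sigma^2/(1+\beta)^2$. The corresponding quadratic has roots $1+\beta$ and $(1+\beta)/\beta>2$. Since $\sigma\le2$,
$$u'+v'\le1+\beta. \tag{12}$$

If $n/U\ge m$, then $\hat v=0$. Otherwise write $n/U=l+u'$, where $l\le m-1$ is an integer and $0\le u'<1$. Let $v'$ be the corresponding coordinate on the curve. By (12) and (11),
$$\sum_i\hat v_i=V(m-1-l+v')\le V\Big(m+\beta-\frac nU\Big)\le n. \tag{13}$$
Lemma 1 gives $\Phi(s)\le z$ for all $s$, so $\mathcal S^*\le mC(1-\beta)$.

Now let $m$ be odd and $s=1/2$. Then $U=V$, equality holds in (11), and $\gamma=4\beta/(1+\beta)^2$. Hence
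$$\frac nU=\frac{m-1}2+\frac{1+\beta}2,$$
so $u'=v'=(1+\beta)/2$ and equality holds throughout (13). By part 3 of Lemma 1, $\Phi(1/2)\ge z$. Thus $\mathcal S^*=mC(1-\beta)$.

Finally, for every $m$,
$$\mathcal S^*-\mathcal S(f_{\mathcal W^\circ})\le mC\Big(\frac n{m-n}-\beta\Big)=\frac{mC\beta^2}{m-n}\le\frac{mn^2C}{(m-n)^3}<2C .\qquad ∎$$

## References

[1] X. Ren, J. Yan, and Y. Mo, "Binary hypothesis testing with Byzantine sensors: Fundamental trade-off between security and efficiency," arXiv:1707.09592, 2017.

[2] S. Marano, V. Matta, and L. Tong, "Distributed detection in the presence of Byzantine attacks," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[3] Z. Li, Y. Mo, and F. Hao, "Game theoretical approach to sequential hypothesis test with Byzantine sensors," arXiv:1909.02909, 2019.

[4] A. Mallick and I. Chebolu, "What information survives authenticated Byzantine communication?" arXiv:2611.30473, 2026.

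[5] M. A. Managoli, K. R. Sahasranand, and V. M. Prabhakaran, "Robust hypothesis testing with abstention," arXiv:2501.12938, 2025.

[6] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, 1959.

[7] M. Hayashi, "Discrimination of two channels by adaptive methods and its application to quantum system," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[8] S. Nitinawarat, G. Atia, and V. V. Veeravalli, "Controlled sensing for multihypothesis testing," arXiv:1205.0858, 2012.

[9] J. Komiyama, T. Tsuchiya, and J. Honda, "Minimax optimal algorithms for fixed-budget best arm identification," arXiv:2206.04646, 2022.

[10] J. Komiyama, K. Jang, and J. Honda, "Rate-optimal design for anytime best arm identification," arXiv:2510.23199, 2025.

[11] J. Altschuler, V.-E. Brunel, and A. Malek, "Best arm identification for contaminated bandits," arXiv:1802.09514, 2018.

[12] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

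[13] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[14] R. Degenne, W. M. Koolen, and P. Ménard, "Non-asymptotic pure exploration by solving games," in *Proc. NeurIPS*, 2019.

[15] A. Ramdas, P. Grünwald, V. Vovk, and G. Shafer, "Game-theoretic statistics and safe anytime-valid inference," *Statist. Sci.*, vol. 38, 2023.

[16] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, vol. 23, 1952.
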